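# Letting the Market Set the Threshold: A Prior-Independent Mechanism for Buying Private Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ying and Zhang showed that negative payments let a data analyst learn a binary state from locally private, unverifiable reports at a total expected payment that vanishes as the population grows. Their mechanism is computed from the prior on the state, the quality of the signals and the distribution $F$ of privacy costs. We show that the analyst needs to know none of these, provided the individuals know them.

We give one mechanism, with the same three possible reports, that depends only on the population size $N$ and an error target $p\le 1/16$. Take any full-support prior, any informative conditionally i.i.d. signals on a finite set, and any continuous $F$ with mass arbitrarily near zero. For large $N$, the mechanism has a Bayesian Nash equilibrium at which majority vote errs with probability at most $p$ in each state, and the total expected payment tends to zero. For binary symmetric signals of quality $\theta$, the payment is at most $25\Lambda F^{-1}(34\Lambda/N)$, where $\Lambda=\ln(1/p)/(2\theta-1)^2$. Every individually rational mechanism meeting the target pays at least $\frac18\Lambda F^{-1}(\Lambda/(10N))$, even if it knows all the distributions. As in the original model, individuals are risk-neutral, privacy costs are linear and independent of the data, and the guarantees concern one equilibrium among several.

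## 1 Introduction

People differ widely in how much they value privacy. An analyst who needs only a few reports can therefore save a great deal by buying from those who value it least. Her difficulty is that she can neither identify these people nor check what they send.

Wang, Ying and Zhang [18] studied this problem for an analyst who wants to learn a binary state from $N$ individuals. Each individual randomizes her own signal before reporting it, and bears a cost equal to her local differential privacy level times a private coefficient. The mechanism of [18] fines disagreement with the majority. At an equilibrium, only individuals with coefficients below a threshold $c_{\rm th}$ take part, and the total expected payment vanishes as $N$ grows.

**Who sets the threshold?** In that construction $c_{\rm th}$ is a quantile of order $1/N$ of the cost distribution. If it is set too low, too few people report. If it is set too high, the saving is lost. Yet the analyst is badly placed to know this number, since it describes the private valuations of the few most extreme members of the population. The mechanism also uses the prior on the state and the quality of the signals. We ask whether the market can find the threshold by itself, in one round, when each individual can only say "yes", say "no" or opt out.

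**A second use for negative payments.** We multiply a reward for agreement by a *price* computed from the other individuals' reports. The expected price is positive when those reports are collectively too weak to meet the analyst's target, and negative when they are stronger than necessary. At the equilibrium we construct, individuals enter until the price is almost zero. What remains of it is just enough to attract the cheapest ones, whatever their costs are.

**Main Results.** Our mechanism depends only on $N$ and the accuracy goal. Under the assumptions of Section 2, and for large $N$, it has an equilibrium with the following properties.

- **Accuracy at vanishing cost.** Majority vote meets the goal in each state, and the total expected payment tends to zero. This holds for any informative conditionally i.i.d. signals on a finite set, including signals whose majority is the same in both states.
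- **Comparison with an informed analyst.** In the signal model of [18], our mechanism with $340N$ individuals pays at most $200$ times what any mechanism must pay with $N$ individuals. These constants, which we have not optimized, do not depend on the prior, the signal quality, the cost distribution or the error target $p\le1/16$.
- **Efficiency.** Consider the strategy profiles whose normalized vote margin reaches the mechanism's target in both states. The equilibrium reaches that target up to a factor $1-o(1)$, and its total privacy cost is no larger than that of any such profile. For power-law cost distributions, its total payment is also no larger than that of any mechanism having such a profile as an individually rational equilibrium.

**Related Work.** Markets for differentially private data begin with Ghosh and Roth [8], and unverifiable data with a trusted analyst is treated in [7]. The closest work is [18], whose model we use, together with [19], where costs are known and payments are nonnegative. Both design the mechanism from the distributions. Negative payments were used to induce self-selection in [20]. Liu and Chen [10] handle an unknown distribution of effort costs by learning it from cost reports over many tasks.

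Single-task elicitation without knowledge of the prior usually asks for more than an answer. It asks for forecasts of other people's answers or beliefs [4,14,15], for a decision to trade at a random price [1], or for probabilities announced in sequence [17]. With answers alone, no payment rule makes truthful reporting a strict equilibrium for all priors, and [5] pursues accuracy of the aggregate over time instead. We too do not require truthfulness. We know of no earlier prior-independent mechanism that attains vanishing payment in the model of [18].

Several of our tools are borrowed.

- An ignorant designer can exploit what the agents know about one another [3].
- Marginal-contribution prices create potential games whose maximizers are efficient [16].
- Polynomials in a distribution can be paid through unbiased estimators [9].
- Voters who care about the outcome use abstention and mixing to make the majority informative [6,11]. Our individuals are indifferent to the outcome, so the payments must produce this behavior.
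- Comparing an uninformed designer in a larger market with an informed one follows Bulow and Klemperer [2].

## 2 Model

We use the model of [18], with more general signals and with states and reports coded by signs.

**Players.** There are $N\ge4$ risk-neutral individuals. Individual $i$ reports $X_i\in\{+1,-1,0\}$, where $0$ means opting out. Reports are simultaneous.

**Prior distributions.** The state $W\in\{+1,-1\}$ has law $P_W$, with $P_{\min}=\min_wP_W(w)>0$. Given $W=w$, the signals $S_i$ are i.i.d. with law $\pi_w$ on a finite set, and $\pi_+\ne\pi_-$. We discard signals that never occur and put
$$\tau=\tfrac12\sum_s|\pi_+(s)-\pi_-(s)|,\qquad \kappa=\min_s\big(\pi_+(s)+\pi_-(s)\big).$$
Both lie in $(0,1]$. In the *symmetric model* of [18], the signal is binary and equals $W$ with probability $\theta\in(1/2,1)$, so $\tau=2\theta-1$ and $\kappa=1$.

**Types and strategies.** The types $C_i>0$ are i.i.d. and independent of the state and the signals. Their CDF $F$ is continuous, with $F(c)>0$ for all $c>0$. For $q\in(0,1)$ let $F^{-1}(q)=\min\{c:F(c)\ge q\}$. Then $F(F^{-1}(q))=q$, and $F^{-1}(q)\to0$ as $q\to0$.

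A *randomizer* is a conditional law $Q(x\mid s)$ of the report given the signal. A strategy $\sigma_i$ is a measurable map from types to randomizers. A profile is *homogeneous* if everyone uses the same strategy.

**Payoff functions.** The privacy level $\zeta(Q)$ is the least $\xi\ge0$ such that $Q(x\mid s)\le e^\xi Q(x\mid s')$ for all $x,s,s'$, and is infinite if there is none. An individual of type $c$ who uses $Q$ receives her payment minus $c\,\zeta(Q)$.

**Mechanism design.** A mechanism specifies payments $R_i(X_1,\dots,X_N)\in\mathbb R$. We call $(P_W,\pi_+,\pi_-,F)$ the *market*. It is common knowledge among the individuals, but our mechanism may not depend on it.

**Definition 1.** A profile is a *Bayesian Nash equilibrium* if, for every $i$ and $c>0$, the randomizer $\sigma_i(c)$ maximizes the expected payoff of type $c$ against the others' strategies. It is *individually rational* if all these payoffs are nonnegative.

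Individual rationality is automatic when opting out pays zero. Let $T$ denote the total expected payment, and $\Gamma=\sum_i\mathbb E[C_i\zeta(\sigma_i(C_i))]$ the total expected privacy cost. Individual rationality gives $T\ge\Gamma$.

The *accuracy goal* $p$ requires the analyst's decision to be wrong with probability at most $p$ in each state. This implies the overall error bound used in [18], whatever the prior.

Two statistics of a profile will matter, the expected turnout and the expected margin:
$$n_w=\sum_i\mathbb E[\,|X_i|\mid W=w],\qquad d_w=\sum_i\mathbb E[X_i\mid W=w].$$

**Definition 2.** A profile *has evidence $K$* if $wd_w>0$ and $d_w^2\ge Kn_w$ for both states $w$.

When participation is rare, $d_w^2/n_w$ is essentially the squared $z$-score of the vote.

## 3 A Prior-Independent Mechanism

Let $\mathrm{OPT}_N$ be the infimum of $T$ over mechanisms for $N$ individuals, individually rational equilibria and decision rules that meet the accuracy goal. These competitors may depend on the market and may use any finite set of reports.

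**Theorem 1.** *Fix $p\in(0,1/16]$ and let $K=\frac94\ln(1/p)$. For every market and all sufficiently large $N$, the mechanism $\mathbf R^{(N,K)}$ below has a homogeneous Bayesian Nash equilibrium at which majority vote meets the accuracy goal. Its total expected payment $T_N$ tends to zero, and for all sufficiently large $N$,*
$$T_{A_1N}\le A_2\cdot\mathrm{OPT}_N.$$
*The constants $A_1,A_2$ depend only on $\pi_+$ and $\pi_-$. In the symmetric model one may take $A_1=340$ and $A_2=200$ for every $\theta$.*

Theorem 1 is derived in Section 5.

**Payment Mechanism $\mathbf R^{(N,K)}$**

1. Collect the reports $X_1,\dots,X_N$.
2. Pay zero to those who opt out.
3. Pay participant $i$ the average of
$$\big(KN|X_j|-N^2X_jX_k\big)\big(2NX_iX_l-K\big)\tag{1}$$
over all ordered triples $(j,k,l)$ of distinct individuals other than $i$, whether or not they participate.
4. Decide the state by the sign of $\sum_iX_i$, breaking ties arbitrarily.

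The payment has a closed form. Let $\nu=\sum_{j\ne i}|X_j|$, $\Delta=\sum_{j\ne i}X_j$ and $b_r=N^r/((N-1)\cdots(N-r))$, so that $b_r\to1$ as $N\to\infty$. Then participant $i$ receives
$$2X_i\big[Kb_2\Delta(\nu-1)-b_3(\Delta^3-3\nu\Delta+2\Delta)\big]-K\big[Kb_1\nu-b_2(\Delta^2-\nu)\big].$$

Suppose the others follow a homogeneous profile with statistics $n_w,d_w$. Reports are independent given the state, so (1) gives
$$\mathbb E[R_i\mid X_i=x,\,W=w]=\underbrace{(Kn_w-d_w^2)}_{\text{price}}\;\underbrace{(2xd_w-K|x|)}_{\text{score}}.\tag{2}$$
The score rewards agreement with the margin and charges an entry fee. The price measures the shortfall of evidence.

## 4 Bayesian Nash Equilibrium

We first say how large the population must be. Put
$$\beta=\frac{200}{\kappa\tau^2},\qquad \eta=\left(\frac{28\,F^{-1}\big(7K/(\tau^2N)\big)}{P_{\min}\tau^2K^3}\right)^{1/2}.$$
We assume that
$$N>2\beta K\quad\text{and}\quad\eta\le 1/20.\tag{3}$$
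For each market and each $K>0$ we have $\eta\to0$ as $N\to\infty$, so (3) holds for all large $N$.

**Theorem 2.** *Under (3), the mechanism $\mathbf R^{(N,K)}$ has a homogeneous Bayesian Nash equilibrium $\sigma$ with the following properties.*

*(a) It has evidence $(1-2\eta)K$.*

*(b) $\Gamma(\sigma)\le\Gamma(\sigma')$ for every profile $\sigma'$ with evidence $K$. The profile $\sigma'$ need not be homogeneous or an equilibrium of any mechanism.*

*(c) The expected turnout is less than $\beta K$ in each state. Types $c\ge\bar c:=F^{-1}(2\beta K/N)$ have payoff zero, and types $c>\bar c$ report independently of their signals.*

**Corollary 1.** *At this equilibrium, majority vote errs with probability at most $e^{-(1-2\eta)K/2}$ in each state.*

The proofs are in Appendices A and B. The idea is that (2) is the marginal effect of one report on $-\frac12(Kn_w-d_w^2)^2$. The individuals therefore act as if they were jointly minimizing their privacy cost plus a quadratic penalty for missing the evidence target.

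Part (c) recovers a threshold of the kind found in [18], although the mechanism contains none. The equilibrium also corrects for bias in the signals. For example, let a binary signal equal $+1$ with probability $0.4$ in state $+1$ and with probability $0.1$ in state $-1$. Most signals are then $-1$ in either state, yet the majority of the reports meets the accuracy goal.

## 5 Accuracy and Payment

A small privacy cost does not by itself imply a small payment, because individuals with low types earn rents. The next theorem bounds the payment.

**Theorem 3.** *Under (3), the equilibrium constructed for Theorem 2 satisfies*
$$T\le 6\beta\ln(1+6\beta)\,K\,F^{-1}\!\left(\frac{2\beta K}{N}\right).\tag{4}$$
*In the symmetric model it also satisfies*
$$T\le\frac{11K}{\tau^2}\,F^{-1}\!\left(\frac{15K}{\tau^2N}\right).\tag{5}$$

A lower bound of the same form holds for an analyst who knows the market.

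**Theorem 4.** *Let $p\in(0,1/16]$ and $\Lambda=\ln(1/p)/\varrho$, where $\varrho=\tau^2$ in the symmetric model and $\varrho=\tau$ otherwise. If $N\ge\Lambda$, then*
$$\mathrm{OPT}_N\ge\frac\Lambda8\,F^{-1}\!\left(\frac{\Lambda}{10N}\right).$$

The proofs are in Appendices C and D.

*Proof of Theorem 1.* With $K=\frac94\ln(1/p)$, Corollary 1 bounds the error by $e^{-0.45K}\le p$, and (4) shows that $T_N\to0$. In the symmetric model, (5) gives
$$T_N\le25\Lambda\,F^{-1}(34\Lambda/N),$$
so Theorem 4 gives $T_{340N}\le200\,\mathrm{OPT}_N$. Otherwise, (4) and Theorem 4 give the claim with $A_1=\lceil45\beta\tau\rceil$ and $A_2=108\,\tau\beta\ln(1+6\beta)$. ∎

If $F^{-1}(2q)=O(F^{-1}(q))$ as $q\to0$, the larger population is unnecessary: $T_N=O(\mathrm{OPT}_N)$, with a constant that also depends on $F$. This covers power laws and the log-normal example of [18]. The payment bound proved in [18] is at least $(2/p)F^{-1}(2/(pN))$, so our guarantee also replaces $1/p$ by $\ln(1/p)$.

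For power laws, no constant factor is lost when accuracy is measured by evidence.

**Theorem 5.** *Let $F(c)=(c/c_{\max})^\alpha$ on $(0,c_{\max}]$, for any $\alpha,c_{\max}>0$, and assume (3). Consider any mechanism with reports in $\{+1,-1,0\}$ and any individually rational equilibrium of it with evidence $K$. Its total expected payment is at least that of $\mathbf R^{(N,K)}$ at the equilibrium of Theorem 2, which has evidence $(1-2\eta)K$.*

The proof is in Appendix E.

## 6 Conclusions

The vanishing payments of [18] do not require the analyst to know the market. A price that changes sign at the accuracy target lets the individuals determine who takes part and how much noise each adds. At the resulting equilibrium, ignorance costs the analyst at most constant factors in payment and population size.

The result has three limitations.

1. The equilibrium is not unique. Universal opting out is also an equilibrium, and so is our profile with all reports negated.
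2. The population size required by (3) depends on the market.
3. Expected payments vanish, but realized payments do not, so risk neutrality matters. The stakes can be reduced by any fixed factor. This amounts to rescaling the types, and it changes only $\eta$ in our statements.

# APPENDIX

## A Proof of Theorem 2

Let $\mathcal Q$ be the compact set of randomizers. For finite $\xi$, the set $\{\zeta\le\xi\}$ is closed and convex, so $\zeta$ is lower semicontinuous. Post-processing a report does not increase $\zeta$. We need two further facts.

**Lemma 1.** *(i) If $\zeta(Q)\le\xi$, then*
$$|Q(x\mid s)-Q(x\mid s')|\le\tanh(\xi/2)\big(Q(x\mid s)+Q(x\mid s')\big),$$
*and the laws of the report in the two states are within total variation distance $\tau\tanh(\xi/2)$. This holds for any finite set of reports.*

*(ii) Suppose the participation probability $r(s)=1-Q(0\mid s)$ is at most $1/2$ for every $s$. If $Q(x\mid s)\le e^\xi Q(x\mid s')$ for $x=\pm1$ and all $s,s'$, then $\zeta(Q)\le\xi$.*

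*Proof.* (i) The inequality is a rearrangement of the definition of $\zeta$. Summing over $x$ shows that any two laws $Q(\cdot\mid s)$ are within distance $\tanh(\xi/2)$. Now couple $\pi_+$ and $\pi_-$ so that the signals differ with probability $\tau$.

(ii) We have $r(s)\ge e^{-\xi}r(s')$, and so
$$\frac{1-r(s)}{1-r(s')}\le1+(1-e^{-\xi})\frac{r(s')}{1-r(s')}\le2-e^{-\xi}\le e^\xi.\qquad∎$$

**Step 1: A reference profile.** Let $g(s)=1$ if $\pi_+(s)>\pi_-(s)$, and $g(s)=-1$ otherwise. Let $Z$ be $g(S)$ flipped with probability $1/(1+e^2)$, which has privacy level $2$. Put $m=\tanh1$, so that $m^2>0.58$. Then
$$\mathbb E[Z\mid W=w]=h+wm\tau$$
for some $h$ with $|h|\le1$. In the symmetric model $h=0$.

Draw $X\in\{\pm1\}$ from $Z$ with $\mathbb E[X\mid Z]=(Z-h)/(1+|h|)$. Then $\mathbb E[X\mid W=w]=w\delta$, where $\delta=m\tau/(1+|h|)$. Set
$$q_0=\frac K{N\delta^2}<\frac{7K}{\tau^2N}<1,\qquad c_0=F^{-1}(q_0).$$

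In the reference profile, types $c\le c_0$ report $X$ and all others opt out. This gives $n_w=K/\delta^2$ and $wd_w=K/\delta\ge K$, so $Kn_w=d_w^2$. The total privacy cost is at most
$$\Gamma_0:=2N\,\mathbb E\big[C\,\mathbb 1\{C\le c_0\}\big]\le2Nq_0c_0\le\tfrac12P_{\min}\eta^2K^4.$$

**Step 2: Maximizing a potential.** A *distributional strategy* [12] is a probability measure $\gamma$ on $(0,\infty)\times\mathcal Q$ with first marginal $F$. Define $n_w$, $d_w$ and $\Gamma$ for $\gamma$ by letting all $N$ individuals draw their type and randomizer from it. These quantities are linear in $\gamma$.

Let $\mathcal G$ be the set of distributional strategies with $wd_w\ge K/2$ for both $w$, and define
$$\Pi(\gamma)=-\frac12\sum_wP_W(w)\,(Kn_w-d_w^2)^2-\Gamma(\gamma).$$
The statistics $n_w,d_w$ are weakly continuous. The cost $\Gamma$ is weakly lower semicontinuous, since it integrates a nonnegative lower semicontinuous function. The set $\mathcal G$ is tight and closed, hence compact, and it contains the reference profile. So $\Pi$ has a maximizer $\gamma$ on $\mathcal G$, with $\Pi(\gamma)\ge-\Gamma_0$.

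From now on $n_w$ and $d_w$ refer to this maximizer, and $a_w=wd_w$. The bound on $\Pi(\gamma)$ gives
$$\Gamma(\gamma)\le\Gamma_0,\qquad|Kn_w-a_w^2|\le\eta K^2.\tag{A.1}$$
Since $n_w\ge a_w\ge K/2$, we get $a_w(K-a_w)\le\eta K^2$, and hence $K-a_w\le2\eta K$. Therefore
$$n_w\ge a_w\ge0.9K,\qquad\frac{a_w^2}{n_w}\ge K-\frac{\eta K^2}{n_w}\ge\Big(1-\frac{10\eta}9\Big)K.\tag{A.2}$$
In particular, the constraints defining $\mathcal G$ are slack at $\gamma$.

**Step 3: The maximizer yields an equilibrium.** Put $\mu_w=P_W(w)(Kn_w-d_w^2)$ and
$$v(Q)=\sum_w\mu_w\,\mathbb E_Q\big[2Xd_w-K|X|\;\big|\;W=w\big],\qquad U(c)=\max_{Q\in\mathcal Q}\big(v(Q)-c\,\zeta(Q)\big).$$
By (2), $v(Q)$ is the expected payment for using $Q$ against any homogeneous profile with statistics $n_w,d_w$.

The maximum is attained by semicontinuity. The function $U$ is finite, nonnegative, nonincreasing and convex, hence continuous on $(0,\infty)$. The sets of maximizers are nonempty and compact, and have a closed graph in $c$. They therefore admit a measurable selection $\sigma^*(c)$. Let $\gamma^*$ be the corresponding distributional strategy. Its cost is finite, because $c\,\zeta(\sigma^*(c))\le\max_Qv(Q)$.

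By (A.2), the mixture $(1-t)\gamma+t\gamma^*$ lies in $\mathcal G$ for small $t\ge0$. The derivative of $\Pi$ along this path at $t=0$ is
$$N\int\big(v(Q)-c\,\zeta(Q)\big)\,d(\gamma^*-\gamma)=N\int\Big(U(c)-\big(v(Q)-c\,\zeta(Q)\big)\Big)\,d\gamma.$$
This derivative is at most zero, while the last integrand is nonnegative. So, $\gamma$-almost surely, $Q$ is a maximizer for $c$.

It remains to remove the randomization over $Q$. The function $U$ is differentiable outside a countable set, and that set is $F$-null. At a point of differentiability, each maximizer $Q$ defines a supporting line $c'\mapsto v(Q)-c'\zeta(Q)$ of $U$, so $\zeta(Q)=-U'(c)$. All maximizers for that $c$ thus have the same level and the same value of $v$. Any average of them has that value of $v$ and no larger level, so it is again a maximizer.

Define $\sigma(c)=\mathbb E_\gamma[Q\mid C=c]$, replacing it by $\sigma^*(c)$ on the exceptional null set. The homogeneous profile $\sigma$ has the same $n_w$, $d_w$ and $\Gamma$ as $\gamma$, and every type plays a best response. So $\sigma$ is an equilibrium, and (A.2) proves (a).

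**Step 4: Proof of (b).** Let $\sigma'$ have evidence $K$. Averaging over the individuals gives a distributional strategy with the same statistics $n'_w,d'_w$ and the same cost. We post-process its reports until $z_w=(d'_w)^2/n'_w$ equals $K$ in both states.

Suppose $z_+<z_-$; the opposite case is symmetric. Replace each report $-1$ by $0$ with probability $t$. As $t$ increases, $d'_+$ does not decrease and $n'_+$ does not increase, so $z_+$ does not decrease. Meanwhile $d'_-$ first reaches zero at some $t_0\le1$, and $z_-\le|d'_-|\to0$ as $t\uparrow t_0$. Hence at some $t<t_0$ the two values are equal.

In every case we now have $z_+=z_-=z\ge K$. Keep each report with probability $K/z$, and replace it by $0$ otherwise. This gives $z_+=z_-=K$ and $wd'_w\ge z_w=K$. The resulting strategy lies in $\mathcal G$, has zero penalty and costs at most $\Gamma(\sigma')$. Therefore $\Gamma(\sigma)\le-\Pi(\gamma)\le\Gamma(\sigma')$.

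**Step 5: Bounding the turnout.** Let $\varphi(c)=\min\{\zeta(\sigma(c))/2,\,1\}$. By (A.1),
$$\mathbb E[C\varphi(C)]\le\mathbb E\big[C\,\mathbb 1\{C\le c_0\}\big].$$
Also $(C-c_0)\big(\varphi(C)-\mathbb 1\{C\le c_0\}\big)\ge0$ pointwise. Taking expectations and combining the two inequalities gives $\mathbb E\varphi(C)\le q_0$.

Since $\tanh(\xi/2)\le\min\{\xi/2,1\}$, Lemma 1(i) yields
$$a_++a_-=d_+-d_-\le2N\tau q_0=\frac{2\tau K}{\delta^2}\le\begin{cases}13.8\,K/\tau&\text{in general,}\\3.45\,K/\tau&\text{in the symmetric model.}\end{cases}\tag{A.3}$$
With (A.1), it follows that
$$n_++n_-\le\frac{a_+^2+a_-^2}K+2\eta K<\frac{200K}{\tau^2}=\kappa\beta K.\tag{A.4}$$

**Step 6: The threshold.** Suppose $U(c)>0$. Then $v(\sigma(c))>0$, and we claim that $\sigma(c)$ participates with probability at least $1/2$ at some signal. If it did not, we could multiply the probabilities of $\pm1$ by a factor slightly above one. This would increase $v$, and by Lemma 1(ii) it would not increase $\zeta$, contradicting optimality.

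The participation probabilities of such a type in the two states therefore sum to at least $\kappa/2$. As $U$ is nonincreasing, $U(F^{-1}(q))>0$ implies $n_++n_-\ge Nq\kappa/2$. Thus
$$U(F^{-1}(q))=0\quad\text{whenever}\quad\frac{2(n_++n_-)}{\kappa N}<q<1.\tag{A.5}$$

By (A.4) and (3), $U(\bar c)=0$, so $U$ vanishes on $[\bar c,\infty)$. If a type $c>\bar c$ used a positive privacy level, type $\bar c$ would obtain a positive payoff by copying her. Together with (A.4), this proves (c). ∎

## B Proof of Corollary 1

In state $w$, the expected numbers of correct and incorrect reports are $\lambda=(n_w+a_w)/2$ and $\lambda'=(n_w-a_w)/2$. The reports are conditionally independent, so for every $t\ge0$,
$$\mathbb P\Big(w\sum_iX_i\le0\;\Big|\;W=w\Big)\le\exp\big(\lambda(e^{-t}-1)+\lambda'(e^t-1)\big).$$
The infimum of the right side over $t\ge0$ is $\exp(-(\sqrt\lambda-\sqrt{\lambda'})^2)$. Finally,
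$$(\sqrt\lambda-\sqrt{\lambda'})^2=\frac{a_w^2}{(\sqrt\lambda+\sqrt{\lambda'})^2}\ge\frac{a_w^2}{2n_w}\ge\frac{(1-2\eta)K}2.\qquad∎$$

## C Proof of Theorem 3

We keep the notation of Appendix A. Both bounds come from exhibiting a randomizer whose expected payment is a fixed fraction of $T$. A type with payoff zero cannot profit from that randomizer, which limits $T$.

**Lemma 2.** *The equilibrium prices are nonnegative: $\mu_+\ge0$ and $\mu_-\ge0$.*

*Proof.* Suppose $\mu_-<0$; the other case is symmetric. There are two possibilities.

- If $\mu_+\ge0$, the report $+1$ enters $v$ with weight $\mu_+(2a_+-K)\ge0$ in state $+1$ and weight $\mu_-(-2a_--K)>0$ in state $-1$.
- If $\mu_+<0$, a uniformly random sign has weight $-K\mu_w>0$ in each state.

Replacing the report $0$ by this report is a post-processing. It strictly increases $v$ unless the individual never opts out in state $-1$. Hence $n_-=N$, which contradicts (A.4) and (3). ∎

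Summing (2) over the individuals gives $T=\sum_w\mu_w(2a_w^2-Kn_w)$. By Lemma 2 and (A.1), we have $0\le Kn_w-a_w^2\le K^2/20$. Since $a_w\ge0.9K$, it follows that
$$\tfrac23K^2(\mu_++\mu_-)\le T\le\sum_w\mu_wa_w^2.\tag{C.1}$$

**General signals.** For $x=\pm1$, let $\bar Q(x\mid s)=N\,\mathbb E[\sigma(C)(x\mid s)]$. Then
$$\sum_s\big(\pi_+(s)+\pi_-(s)\big)\big(\bar Q(1\mid s)+\bar Q(-1\mid s)\big)=n_++n_-.$$
So (A.4) gives $\bar Q(1\mid s)+\bar Q(-1\mid s)\le\beta K$ for every $s$. Define a randomizer that imitates the population with added noise:
$$Q'(x\mid s)=\frac{\bar Q(x\mid s)+K/6}{3\beta K}\qquad(x=\pm1),$$
with the remaining probability on $0$.

Its participation probability is at most $\frac13+\frac1{9\beta}\le\frac12$, so Lemma 1(ii) gives $\zeta(Q')\le\ln(1+6\beta)$. By linearity and (C.1),
$$v(Q')=\frac{T-K^2(\mu_++\mu_-)/3}{3\beta K}\ge\frac T{6\beta K}.$$
Since $U(\bar c)=0$, we have $v(Q')\le\bar c\,\zeta(Q')$. This proves (4).

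**The symmetric model.** We first bound both margins from below. Without loss of generality, $n_++a_+\le n_-+a_-$.

Any report is at least $(1-\theta)/\theta$ times as likely in one state as in the other. Applying this to the report $-1$ gives
$$\theta(n_+-a_+)\ge(1-\theta)(n_-+a_-)\ge(1-\theta)(n_++a_+).$$
Hence $a_+\le\tau n_+$. By (A.2),
$$a_+=\frac{a_+^2}{n_+}\cdot\frac{n_+}{a_+}\ge\frac{17K}{18\tau}.$$

For the other margin, Lemma 2 and (A.1) give
$$a_+^2+Ka_+\le K(n_++a_+)\le K(n_-+a_-)\le a_-^2+Ka_-+\eta K^2.$$
So $(a_+-a_-)(a_++a_-+K)\le\eta K^2$, which implies $a_-\ge a_+-K/40$. Together with (A.3), we obtain
$$0.9\,K/\tau\le a_w\le2.55\,K/\tau,\qquad a_+^2+a_-^2\le(0.9^2+2.55^2)K^2/\tau^2.$$
The first inequality in (A.4) now gives $n_++n_-<7.5K/\tau^2$. By (A.5), $U(c')=0$ for $c'=F^{-1}(15K/(\tau^2N))$.

Let $Q'$ report the signal flipped with probability $1/(1+e^3)$. It has privacy level $3$. Using $K\le\tau a_w/0.9$, we get
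$$3c'\ge v(Q')=\sum_w\mu_w\big(2\tau\tanh(3/2)\,a_w-K\big)\ge0.699\,\tau\sum_w\mu_wa_w.$$
By (C.1),
$$T\le\frac{2.55K}\tau\sum_w\mu_wa_w\le\frac{2.55\cdot3}{0.699}\cdot\frac{Kc'}{\tau^2}\le\frac{11Kc'}{\tau^2}.$$
This proves (5). ∎

## D Proof of Theorem 4

Fix a mechanism, an individually rational equilibrium and a decision rule that meets the goal. Write $\xi_i=\zeta(\sigma_i(C_i))$ and $\ell=\ln(1/p)$.

The Bhattacharyya coefficient of two laws $P,P'$ is $\sum_x\sqrt{P(x)P'(x)}$. Let $H_i$ be this coefficient for the laws of $X_i$ in the two states, given $C_i$. We claim that
$$H_i\ge1-\varrho\tanh(\xi_i/2)\ge1-\varrho+\varrho e^{-\xi_i}.\tag{D.1}$$
The second inequality holds because $\tanh(\xi/2)\le1-e^{-\xi}$. For $\varrho=\tau$, the first follows from Lemma 1(i), since the coefficient is at least one minus the total variation distance.

In the symmetric model, let $y,y'$ be the probabilities of a given report under the two signals. Its probabilities in the two states are $\frac12(y+y')\pm\frac\tau2(y-y')$. By Lemma 1(i), their geometric mean is at least $\frac12(y+y')\sqrt{1-\tau^2\tanh^2(\xi_i/2)}$. Summing over reports gives
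$$H_i\ge\sqrt{1-\tau^2\tanh^2(\xi_i/2)}\ge1-\tau^2\tanh(\xi_i/2),$$
which completes the proof of (D.1).

Given all the types, the coefficient for the whole vector of reports is $H=\prod_iH_i$. The two conditional error probabilities of any test sum to at least $\sum_x\min\{P(x),P'(x)\}$, which is at least $H^2/2$ by Cauchy–Schwarz. Averaging over the types gives $4p\ge\mathbb E[H^2]\ge(\mathbb EH)^2$. By independence and $p\le1/16$,
$$\prod_i\mathbb EH_i\le2\sqrt p\le e^{-\ell/4}.\tag{D.2}$$

Let $q=\Lambda/(10N)\le1/10$ and $c_1=F^{-1}(q)$. We apply (D.1), and then Jensen's inequality with weights of total mass $1-\varrho q$:
$$\mathbb EH_i\ge1-\varrho+\varrho\,\mathbb E\big[e^{-\xi_i}\mathbb 1\{C_i>c_1\}\big]\ge(1-\varrho q)\exp\left(-\frac{\varrho\,\mathbb E[\xi_i\mathbb 1\{C_i>c_1\}]}{1-\varrho q}\right).$$
Since $\varrho q\le1/10$ and $\xi_i\mathbb 1\{C_i>c_1\}\le C_i\xi_i/c_1$, this gives
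$$-\ln\mathbb EH_i\le\frac{10}9\,\varrho\left(q+\frac{\mathbb E[C_i\xi_i]}{c_1}\right).$$
Summing over $i$ and using (D.2), we find
$$\frac\ell4\le\frac{10}9\left(\frac\ell{10}+\frac{\varrho\,\Gamma}{c_1}\right).$$
Hence $T\ge\Gamma\ge\ell c_1/(8\varrho)=\Lambda c_1/8$. ∎

## E Proof of Theorem 5

We use the standard envelope argument [13]. At an equilibrium of any mechanism, let $U_i(c)$ be the payoff of individual $i$ with type $c$, and let $\xi_i(c)$ be her privacy level.

The expected payment for a given randomizer does not depend on her type. So $U_i$ is a maximum of affine functions of $c$, and $U_i'=-\xi_i$ almost everywhere. By Tonelli's theorem and the identity $F(c)=cF'(c)/\alpha$,
$$\mathbb EU_i(C_i)=U_i(c_{\max})+\int_0^{c_{\max}}\xi_i(c)F(c)\,dc=U_i(c_{\max})+\frac1\alpha\,\mathbb E[C_i\xi_i(C_i)].$$
Payment equals payoff plus privacy cost, so
$$T=\Big(1+\frac1\alpha\Big)\Gamma+\sum_iU_i(c_{\max}).$$

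At the equilibrium $\sigma$ of Theorem 2, the last sum is zero by part (c), because $\bar c<c_{\max}$. At any individually rational equilibrium $\sigma'$ it is nonnegative. If $\sigma'$ has evidence $K$, part (b) therefore gives
$$T(\sigma)=\Big(1+\frac1\alpha\Big)\Gamma(\sigma)\le\Big(1+\frac1\alpha\Big)\Gamma(\sigma')\le T(\sigma').\qquad∎$$
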